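# A COUNTEREXAMPLE AND A SHORT CORRECTED CONVERGENCE PROOF FOR NEWTON'S METHODS FOR SUBANALYTIC VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

# UN CONTRAEJEMPLO Y UNA PRUEBA DE CONVERGENCIA BREVE Y CORREGIDA PARA LOS MÉTODOS DE NEWTON EN INCLUSIONES VARIACIONALES SUBANALÍTICAS

**Abstract**

We consider exact and inexact Newton methods for $0\in f(x)+F(x)$, where $f$ is Lipschitz and subanalytic near a solution $x^*$. Cabuzel, Pietrus and Burnet stated that semistability and hemistability of $x^*$ imply local superlinear convergence. We show that this is false, even for $F=0$ in the plane. We then give a short proof of all their conclusions, keeping their other hypotheses but requiring semistability of the linearization at $x^*$ by each matrix of the Clarke Jacobian. This stronger condition is also necessary for the inexact theorem to hold for all admissible perturbations.

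**Keywords:** variational inclusion; semistability; hemistability; subanalytic function; Newton's method; counterexample.

**Resumen**

Consideramos métodos de Newton exactos e inexactos para $0\in f(x)+F(x)$, con $f$ Lipschitz y subanalítica cerca de una solución $x^*$. Cabuzel, Pietrus y Burnet afirmaron que la semi-estabilidad y la hemi-estabilidad de $x^*$ implican convergencia local superlineal. Mostramos que esto es falso, incluso para $F=0$ en el plano. Damos luego una prueba breve de todas sus conclusiones, conservando las demás hipótesis pero exigiendo la semi-estabilidad de la linealización en $x^*$ por cada matriz del jacobiano de Clarke. Esta condición más fuerte es también necesaria para que el teorema inexacto valga para toda perturbación admisible.

**Palabras clave:** inclusión variacional; semi-estabilidad; hemi-estabilidad; función subanalítica; método de Newton; contraejemplo.

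**Mathematics Subject Classification:** 49J53, 47H04, 65K10, 14P15.

## 1 Introduction

Since Robinson's work [13], variational inclusions have served as a common model for equations, complementarity problems and optimality systems. We study the inclusion

$$0\in f(x)+F(x),\tag{1}$$

where $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is set-valued and $f$, with values in $\mathbb R^n$, is Lipschitz and subanalytic near a solution $x^*$. Writing $\partial^\circ f$ for the Clarke Jacobian, Newton's method is

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k),\tag{2}$$

and its inexact version is

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+\omega_k+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k).\tag{3}$$

For smooth $f$, Bonnans [3] derived local superlinear convergence from two properties of $x^*$, semistability and hemistability. Izmailov and Solodov [10] extended this to inexact steps. Cabuzel, Pietrus and Burnet [4] stated the same results for Lipschitz subanalytic $f$. Their main result is Theorem 4.2 of [4], whose exact case is Theorem 3.2 of [4].

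**These theorems are false as stated, so they cannot be proved at full strength.** In Example 3.1 all their hypotheses hold, yet from points arbitrarily close to $x^*$ the only Newton sequence is a cycle of length four.

We therefore strengthen one hypothesis. We ask that, for every $A\in\partial^\circ f(x^*)$, the point $x^*$ be a semistable solution of

$$0\in f(x^*)+A(x-x^*)+F(x),\tag{4}$$

and we call this *linear semistability*. With it in place of semistability, we prove all four convergence theorems of [4], under the same numbers. For the inexact theorems, taken over all admissible perturbations, no weaker hypothesis will do (Theorem 4.3). The original statements remain true when the semistability constant times the diameter of $\partial^\circ f(x^*)$ is less than 1 (Proposition 2.2).

The condition is not new. Cibulka, Dontchev and Kruger [6, Theorem 6.4] use it, in the language of strong metric subregularity, to prove superlinear convergence of exact Newton sequences that stay near $x^*$ when $f$ is semismooth. Related nonsmooth schemes are analysed in [5, 9, 11]. Semismoothness of order $1+\gamma$ for Lipschitz subanalytic maps is due to Bolte, Daniilidis and Lewis [2]. Davis and Drusvyatskiy [8] gave a short proof of semismoothness based on a projection formula for stratifications.

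Combining [2] or [8] with [6] and the induction of [3, 10] is the simplest route we know to a correct theorem. We shorten it in two places.

- We prove the semismoothness estimate, with its exponent, by comparing leading Taylor coefficients along one analytic curve. Only the ordinary chain rule is needed, and neither a stratification nor the projection formula appears.
- In [6], constants uniform in $A$ come from a perturbation theorem and a finite covering. We use one convergent subsequence instead. It yields a single inequality, Lemma 3.1, from which the exact and inexact theorems both follow.

No result of [4] is used. Section 2 contains the definitions and the semismoothness estimate. Section 3 gives the counterexample and treats the exact method. Section 4 treats the inexact method and the necessity of the hypothesis.

## 2 Preliminaries

We use the Euclidean norm and its operator norm. The closed ball of center $x$ and radius $r$ is $B_r(x)$, and $B_r=B_r(0)$. A sequence $x_k\to x^*$ converges *superlinearly* if $\|x_{k+1}-x^*\|\le\epsilon_k\|x_k-x^*\|$ for large $k$, with $\epsilon_k\to0$. It has *order at least* $q$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q)$.

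Throughout, $x^*$ solves (1) and $f$ is Lipschitz and subanalytic near $x^*$. The convergence theorems need no assumption on the graph of $F$, and in all our counterexamples this graph is closed.

**In the proofs we take $x^*=0$ and $f(0)=0$**, so that $0\in F(0)$. This is achieved by translating the variable and moving the constant $f(x^*)$ from $f$ to $F$.

### 2.1 Subanalytic sets and functions

A set is *semianalytic* if it is locally a finite union of sets given by finitely many analytic equations and inequalities. It is *subanalytic* if it is locally a projection of a bounded semianalytic set. A function is subanalytic if its graph is. We use three classical facts; see [1], [15] and [14, Sections 2.1–2.2].

**(G1) Stability.** A bounded set defined from bounded subanalytic sets by a first-order formula over the ordered field $\mathbb R$ is subanalytic. In particular, closures of bounded subanalytic sets are subanalytic.

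**(G2) Curve selection.** If $Z$ is bounded and subanalytic and $z\in\overline Z$, there is a curve $c$, analytic near $t=0$, with $c(0)=z$ and $c(t)\in Z$ for small $t>0$.

**(G3) Łojasiewicz inequality.** Let $\varphi,\psi\ge0$ be continuous subanalytic functions on a compact subanalytic set, with $\psi=0$ wherever $\varphi=0$. Then $\psi\le C\varphi^\gamma$ for some $C>0$ and some rational $\gamma>0$.

### 2.2 A differentiability result

The Clarke Jacobian $\partial^\circ f(x)$ is the convex hull of the limits of $f'(u_j)$, where $u_j\to x$ and $f$ is differentiable at $u_j$. It is nonempty and compact. Moreover, if $x_j\to x$ and $A_j\in\partial^\circ f(x_j)$, then a subsequence of $(A_j)$ converges to an element of $\partial^\circ f(x)$ [7, Proposition 2.6.2].

The next estimate is due to [2], and we prove it in full. Testing it along a curve is an idea of [2, 8], and the reduction to points of differentiability goes back to [12].

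**Proposition 2.1** *There are $C>0$, a rational $\gamma>0$ and a neighborhood $U$ of $x^*$ such that*

$$\|f(x)-f(x^*)-A(x-x^*)\|\le C\|x-x^*\|^{1+\gamma}\qquad\text{for all }x\in U,\ A\in\partial^\circ f(x).\tag{5}$$

**Proof:** Let $U$ be an open ball about $0$ on whose closure $f$ is subanalytic and $L$-Lipschitz. Let $D$ be the set of nonzero points of $U$ where $f$ is differentiable, and put

$$Z=\Big\{(x,w,s):\ x\in D,\ w=f(x),\ s=\frac{\|f(x)-f'(x)x\|}{\|x\|}\Big\}.$$

Since $s\le2L$, this set is bounded, and it is subanalytic by (G1).

We claim that $s=0$ at every point of $\overline Z$ where $x=0$. By (G2), such a point is the value at $t=0$ of an analytic curve $(x(t),w(t),s(t))$ lying in $Z$ for small $t>0$. As $x(t)\ne0$ and $\|w(t)\|\le L\|x(t)\|$ for these $t$, there are $p\ge1$, $u\ne0$ and $v$ with

$$x(t)=t^pu+O(t^{p+1}),\qquad w(t)=t^pv+O(t^{p+1}).$$

Put $A(t)=f'(x(t))$, so that $\|A(t)\|\le L$. Dividing the chain rule $\dot w=A(t)\dot x$ by $pt^{p-1}$ gives $v-A(t)u=O(t)$. Hence

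$$w(t)-A(t)x(t)=t^p\big(v-A(t)u\big)+O(t^{p+1})=O(t^{p+1}).$$

So $s(t)=O(t)$, which proves the claim.

By (G3), $s\le C\|x\|^\gamma$ on $\overline Z$. This is (5) for $x\in D$ and $A=f'(x)$. The inequality passes to limits and to convex combinations of matrices, so it holds for all $x\in U\setminus\{0\}$ and $A\in\partial^\circ f(x)$. At $x=0$ it is trivial. □

From now on $\gamma>0$ is any exponent for which (5) holds.

### 2.3 Semistability and hemistability

**Definition 2.1** *A solution $x^*$ of $0\in G(x)$ is* semistable*, with constant $M$, if $\|x-x^*\|\le M\|r\|$ for all $x$ near $x^*$ and all $r\in G(x)$.*

Restricting to small $r$, as in [4], gives the same notion after shrinking the neighborhood. When $G$ is not specified, it is $f+F$.

**Definition 2.2** *The solution $x^*$ of (1) is* hemistable *if for each $\delta>0$ there is $\varepsilon>0$ such that, for all $x\in B_\varepsilon(x^*)$ and $A\in\partial^\circ f(x)$, the inclusion $0\in f(x)+A\eta+F(x+\eta)$ has a solution with $\|\eta\|\le\delta$.*

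**Definition 2.3** *The solution $x^*$ of (1) is* linearly semistable *if it is a semistable solution of (4) for every $A\in\partial^\circ f(x^*)$. The constant and the neighborhood may depend on $A$.*

The next proposition only serves to compare our hypothesis with that of [4]. The convergence proofs do not use it.

**Proposition 2.2** *Let $x^*$ be semistable with constant $M$, and let $d$ be the diameter of $\partial^\circ f(x^*)$. If $Md<1$, then $x^*$ is linearly semistable.*

**Proof:** Let $A\in\partial^\circ f(0)$ and $r\in Ax+F(x)$, with $x$ near $0$. Then $r+f(x)-Ax\in f(x)+F(x)$. Choose $A'\in\partial^\circ f(x)$. As $x\to0$ we have $\|A'-A\|\le d+o(1)$, so (5) gives $\|f(x)-Ax\|\le(d+o(1))\|x\|$. Therefore

$$\|x\|\le M\|r\|+(Md+o(1))\|x\|,$$

and the last term can be absorbed on the left. □

The bound is sharp. For $f(x)=|x|$ and $F(x)=\{|x|\}$ on $\mathbb R$ we have $M=1/2$ and $d=2$, while the linearization $x+|x|$ vanishes on a half-line.

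## 3 Convergence analysis of the exact Newton method

We first show that the hypotheses of [4] are insufficient.

**Example 3.1** Identify $\mathbb R^2$ with $\mathbb C$ and fix $\lambda>0$. Take $F\equiv\{0\}$, $x^*=0$ and

$$f(re^{i\theta})=re^{i\Phi(r,\theta)},\qquad \Phi(r,\theta)=\theta+\lambda r-\frac{1-r}{4}\sin4\theta .$$

The graph of $f$ over the unit disc is the image of $[0,1]\times[0,2\pi]$ under an analytic map, so it is subanalytic. Away from $0$ the map $f$ is analytic. For $x=re^{i\theta}$ with $0<r\le1$, and real $a,b$,

$$f'(x)\big[(a+ib)e^{i\theta}\big]=\big(a+i(r\Phi_r\,a+\Phi_\theta\,b)\big)e^{i\Phi},$$

where

$$\Phi_r=\lambda+\tfrac14\sin4\theta,\qquad \Phi_\theta=1-(1-r)\cos4\theta\ge r.$$

The derivative is bounded and $f$ is continuous, so $f$ is Lipschitz on the disc. Since $|f(x)|=|x|$, the solution $0$ is *semistable*.

The Newton equation $f'(x)\eta=-f(x)$ has the unique solution $a=-r$, $b=r^2\Phi_r/\Phi_\theta$. The next iterate is therefore

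$$N(x)=x+\eta=ix\,\frac{r\,\Phi_r}{\Phi_\theta}.$$

Thus $|N(x)|\le(\lambda+\frac14)|x|$. At $x=0$ the step $\eta=0$ works for every matrix. So $0$ is *hemistable*.

On the coordinate axes, $\Phi_r=\lambda$ and $\Phi_\theta=r$, so $N(x)=i\lambda x$, which again lies on an axis. For $\lambda\le1$ and $x_0\ne0$ on an axis with $|x_0|\le1$, the only Newton sequence is

$$x_k=(i\lambda)^kx_0 .$$

For $\lambda=1$ it is periodic. This contradicts Theorems 3.2 and 4.2 of [4], the latter with zero perturbation. For $\lambda=1/2$ it converges only linearly, contradicting Theorems 3.1 and 4.1 of [4].

**Remark 3.1** The proofs in [4] apply (5) with $x_{k+1}$ in place of $x^*$, assuming that $C$ can be chosen independently of this base point. That fails for $f(x)=|x|$: if $x_k=t>0$ and $x_{k+1}=-t$, the remainder equals $|x_{k+1}-x_k|$. Whenever such a uniform estimate does hold, taking $x_k=x^*$ shows that every element of $\partial^\circ f(x^*)$ is the derivative of $f$ at $x^*$. Then $d=0$ in Proposition 2.2, so the theorems below cover every case in which that step of [4] is valid.

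The repair is to keep the base point at $x^*$.

**Lemma 3.1** *Let $x^*$ be linearly semistable. There are $K,\rho>0$ such that, whenever $x,y\in B_\rho(x^*)$, $A\in\partial^\circ f(x)$ and $\omega\in\mathbb R^n$ satisfy*

$$0\in f(x)+A(y-x)+\omega+F(y),\tag{6}$$

*we have*

$$\|y-x^*\|\le K\big(\|x-x^*\|^{1+\gamma}+\|\omega\|\big).\tag{7}$$

**Proof:** Otherwise there are $x_j,y_j\to0$, $A_j\in\partial^\circ f(x_j)$ and $\omega_j$ satisfying (6), with

$$\|y_j\|>j\big(\|x_j\|^{1+\gamma}+\|\omega_j\|\big).$$

Along a subsequence, $A_j\to A\in\partial^\circ f(0)$. Rearranging (6) gives

$$r_j:=(A-A_j)y_j-\big(f(x_j)-A_jx_j\big)-\omega_j\ \in\ Ay_j+F(y_j).$$

Each of the three terms of $r_j$ is $o(\|y_j\|)$, the second one by (5). Since $y_j\neq0$, this contradicts the semistability of (4) for the matrix $A$. □

Taking $x=y$ in the lemma shows that linear semistability implies semistability, as is also noted in [6, Remark 6.5].

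**Theorem 3.1** *Let $x^*$ be linearly semistable. Every sequence that satisfies (2) and converges to $x^*$ has order at least $1+\gamma$. In particular, it converges superlinearly.*

**Proof:** For large $k$, apply (7) with $x=x_k$, $y=x_{k+1}$ and $\omega=0$. □

**Theorem 3.2** *Let $x^*$ be linearly semistable and hemistable. There are $\delta,\varepsilon>0$ such that every $x_0\in B_\varepsilon(x^*)$ starts a sequence satisfying (2) and $\|x_{k+1}-x_k\|\le\delta$ for all $k$, however the matrices $A_k$ are chosen. Every such sequence converges to $x^*$ with order at least $1+\gamma$.*

**Proof:** Choose $\delta>0$ with $2\delta\le\rho$ and $K\delta^\gamma\le\frac12$. Call a step from $x$ to $y$ *short* if $\|y-x\|\le\delta$. By (7),

$$\|y\|\le\tfrac12\|x\|\qquad\text{for every short step from a point }x\in B_\delta.\tag{8}$$

Hemistability gives $\varepsilon\in(0,\delta]$ such that a short step exists from every point of $B_\varepsilon$, for every choice of matrix. By (8), short steps never leave $B_\varepsilon$. Hence the iteration can be continued indefinitely, and every sequence of short steps from $x_0\in B_\varepsilon$ satisfies $\|x_k\|\le2^{-k}\varepsilon$. Theorem 3.1 gives the order. □

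## 4 Convergence analysis of the inexact Newton method

Lemma 3.1 already allows a perturbation, so no further estimate is needed.

**Theorem 4.1** *Let $x^*$ be linearly semistable, and let $x_k\to x^*$ satisfy (3) with*

$$\|\omega_k\|=o\big(\|x_{k+1}-x_k\|+\|x_k-x^*\|\big).\tag{9}$$

*Then the convergence is superlinear. If $\|\omega_k\|=O(\|x_{k+1}-x_k\|^2+\|x_k-x^*\|^2)$, its order is at least $\min\{2,1+\gamma\}$.*

**Proof:** By (7) and (9), $\|x_{k+1}\|\le\epsilon_k(\|x_k\|+\|x_{k+1}\|)$ for large $k$, with $\epsilon_k\to0$. Hence eventually $\|x_{k+1}\|\le2\epsilon_k\|x_k\|$. Under the second hypothesis this gives $\|\omega_k\|=O(\|x_k\|^2)$, and (7) gives the order. □

Now let the perturbations be supplied by a multifunction $\Omega:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^n$, so that the method is (3) with

$$\omega_k\in\Omega(x_k,x_{k+1}-x_k).\tag{10}$$

We call $\Omega$ *admissible* if it satisfies the two assumptions of [4], written here with explicit quantifiers.

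- **(INSM1)** For each $\delta>0$ there is $\varepsilon>0$ such that, for all $x\in B_\varepsilon(x^*)$ and $A\in\partial^\circ f(x)$, the inclusion $0\in f(x)+A\eta+\Omega(x,\eta)+F(x+\eta)$ has a solution with $\|\eta\|\le\delta$.
- **(INSM2)** For each $\tau>0$ there is $\sigma>0$ such that $\|\omega\|\le\tau(\|\eta\|+\|x-x^*\|)$ whenever $x\in B_\sigma(x^*)$, $\|\eta\|\le\sigma$, $A\in\partial^\circ f(x)$, $\omega\in\Omega(x,\eta)$ and $0\in f(x)+A\eta+\omega+F(x+\eta)$.

**Theorem 4.2** *Let $x^*$ be linearly semistable and let $\Omega$ be admissible. There are $\delta,\varepsilon>0$ such that every $x_0\in B_\varepsilon(x^*)$ starts a sequence satisfying (3), (10) and $\|x_{k+1}-x_k\|\le\delta$ for all $k$, however the matrices $A_k$ are chosen. Every such sequence converges superlinearly to $x^*$.*

**Proof:** Take $\sigma$ from (INSM2) with $\tau=1/(7K)$. Choose $\delta\in(0,\sigma]$ with $2\delta\le\rho$ and $K\delta^\gamma\le\frac17$. For a short step from $x\in B_\delta$ to $y$, (7) gives

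$$7\|y\|\le\|x\|+\big(\|y-x\|+\|x\|\big)\le3\|x\|+\|y\|.$$

So (8) holds again. Existence and convergence follow as in Theorem 3.2, with (INSM1) in place of hemistability. Finally (INSM2) gives (9), and Theorem 4.1 applies. □

If the method uses a prescribed selection of $\partial^\circ f$, the same proofs work with hemistability, (INSM1) and (INSM2) assumed only for that selection.

We now show that the new hypothesis is exactly what these two theorems require.

**Theorem 4.3** *For a solution $x^*$ of (1), the following are equivalent.*

*(a) $x^*$ is linearly semistable.*

*(b) Every sequence $x_k\to x^*$ satisfying (3) and (9) converges superlinearly.*

*(c) The conclusion of Theorem 4.2 holds for every admissible $\Omega$.*

**Proof:** We have shown that (a) implies (b) and (c). Suppose (a) fails. Then there are $A\in\partial^\circ f(0)$, nonzero points $y_j\to0$ in $U$, and $r_j\in Ay_j+F(y_j)$ with $\|r_j\|\le\|y_j\|/j$. Let $\Omega(x,\eta)$ consist of the ball $B_{C\|x\|^{1+\gamma}}$, together with $-r_j$ whenever $(x,\eta)=(0,y_j)$.

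From any $x\in U$ and with any $A'\in\partial^\circ f(x)$, the method can step to $0$ using $\omega=A'x-f(x)$. This vector lies in $\Omega(x,-x)$ by (5), so (INSM1) holds. For (INSM2), take $\sigma$ so small that $C\sigma^\gamma\le\tau$ and $\sigma<\|y_j\|$ for all $j\le1/\tau$. Thus $\Omega$ is admissible.

The method can also step from $0$ to $y_j$, using the matrix $A$ and $\omega=-r_j$. The sequence $0,y_1,0,y_2,\dots$ then violates (b). Given any $\delta>0$, the periodic sequence $0,y_j,0,y_j,\dots$ with $\|y_j\|\le\delta$ violates (c). □

This converse uses the fact that, as in [4], any Clarke matrix may be chosen and the iteration is not stopped at $x^*$. We do not claim that linear semistability is necessary for the exact method.

Finally, we identify the functions for which the main theorem of [4] is true as originally stated.

**Corollary 4.1** *Fix $f$ and $x^*$. The conclusion of Theorem 4.2 holds for every closed-graph $F$ making $x^*$ a semistable solution, and every admissible $\Omega$, if and only if $\partial^\circ f(x^*)$ is a singleton.*

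**Proof:** If it is a singleton, apply Proposition 2.2 and Theorem 4.2. Otherwise some $A\in\partial^\circ f(0)$ is not a Fréchet derivative of $f$ at $0$. So there are $c>0$ and nonzero $y_j\to0$ with $\|f(y_j)-Ay_j\|\ge c\|y_j\|$.

Put $F(y)=\{-Ay\}$ on the compact set $\{0,y_1,y_2,\dots\}$, and $F(y)=\emptyset$ elsewhere. The graph of $F$ is closed, and $0$ is semistable with constant $1/c$. But every $y_j$ solves (4), so $0$ is not linearly semistable. By Theorem 4.3, the conclusion fails for some admissible $\Omega$. □

## References

[1] Bierstone, E.; Milman, P.D. (1988) "Semianalytic and subanalytic sets", *Publ. Math. IHÉS* **67**: 5–42.

[2] Bolte, J.; Daniilidis, A.; Lewis, A.S. (2009) "Tame functions are semismooth", *Math. Program.* **117**: 5–19.

[3] Bonnans, J.F. (1994) "Local analysis of Newton-type methods for variational inequalities and nonlinear programming", *Appl. Math. Optim.* **29**: 161–186.

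[4] Cabuzel, C.; Pietrus, A.; Burnet, S. (2015) "Local convergence of exact and inexact Newton's methods for subanalytic variational inclusions", *Revista de Matemática: Teoría y Aplicaciones* **22**(1): 31–47.

[5] Cibulka, R.; Dontchev, A.L.; Geoffroy, M.H. (2015) "Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations", *SIAM J. Control Optim.* **53**: 1003–1019.

[6] Cibulka, R.; Dontchev, A.L.; Kruger, A.Y. (2018) "Strong metric subregularity of mappings in variational analysis and optimization", *J. Math. Anal. Appl.* **457**: 1247–1282; arXiv:1701.02078.

[7] Clarke, F.H. (1990) *Optimization and Nonsmooth Analysis.* SIAM, Philadelphia.

[8] Davis, D.; Drusvyatskiy, D. (2022) "Conservative and semismooth derivatives are equivalent for semialgebraic maps", *Set-Valued Var. Anal.* **30**: 453–463; arXiv:2102.08484.

[9] Izmailov, A.F.; Kurennoy, A.S.; Solodov, M.V. (2013) "The Josephy–Newton method for semismooth generalized equations and semismooth SQP for optimization", *Set-Valued Var. Anal.* **21**: 17–45.

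[10] Izmailov, A.F.; Solodov, M.V. (2010) "Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization", *Comput. Optim. Appl.* **46**: 347–368.

[11] Klatte, D.; Kummer, B. (2018) "Approximations and generalized Newton methods", *Math. Program.* **168**: 673–716.

[12] Qi, L.; Sun, J. (1993) "A nonsmooth version of Newton's method", *Math. Program.* **58**: 353–367.

[13] Robinson, S.M. (1979) "Generalized equations and their solutions, part I: basic theory", *Math. Program. Study* **10**: 128–141.

[14] Valette, G. (2025) *On Subanalytic Geometry.* arXiv:2507.23622.

[15] van den Dries, L.; Miller, C. (1996) "Geometric categories and o-minimal structures", *Duke Math. J.* **84**: 497–540.
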